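# The cost of removing hidden units from a random Born machine

Claude

*Autonomous unpublished manuscript*

## Abstract

A hidden Born machine generates data by measuring some qubits and discarding the others. Zhong's thesis shows that the discarded qubits cannot reduce expressive power. We determine how much they add, in a black-box model, for a Haar-random teacher with a fixed number of hidden qubits. A student with fewer hidden qubits may make controlled calls to the teacher's unitary, inverse, conjugate and transpose. It may use any workspace that it finally disentangles up to vanishing error.

Let $N$ be the teacher's dimension and $\gamma_k=(2^{k-1}-1)/(2^k-1)$. With $N^\gamma$ calls, where $\gamma_k<\gamma<\gamma_{k+1}$, the best classical fidelity converges to a constant $F_k<1$ given by an optimization over polynomials of degree $k$. The resulting staircase has infinitely many steps. For one hidden qubit, the fidelity stays below $0.942$ with $o(N^{1/3})$ calls and exceeds $0.994$ with $O(N^{1/3})$ calls. We extend the staircase to the XXZ chain at zero magnetization after sufficiently many quenches with random fields and durations. We also obtain tight bounds for entrywise transformations of a Haar-random state: raising every amplitude to the $k$th power takes $\Theta(N^{\gamma_k})$ calls.

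## I. Introduction

Hidden units are a standard way to enlarge a generative model. Chapter 7 of Zhong's thesis [1], based on [2], introduces them into Born machines by tracing out part of a spin system. Its proposition on the hidden advantage says that the hidden machine can express whatever the basic machine can, so its optimal loss is no larger. The evidence for a strict advantage is numerical, with six visible and two hidden spins.

How far can this inequality be strengthened? With unlimited control it cannot be, because $\sum_z\sqrt{p(z)}|z\rangle$ generates any distribution $p$. The question is therefore one of cost. We ask how many times a machine with fewer hidden units must run a given hidden machine in order to imitate it.

Hidden units are known to help within restricted families, including tensor networks [3] and commuting circuits [4]. For general query algorithms, the closest problem is index erasure, whose cost is the square root of the support size [5,6]. There the output phases are prescribed and the erased register is large. Here the phases are free and the hidden register is small. Methods for transforming amplitudes nonlinearly are also relevant [7–9], but their bounds are of order $\sqrt N$ or more even for squaring the amplitudes of a random state.

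We prove three results.

1. For a Haar-random teacher, we find the optimal limiting fidelity between consecutive exponents $\gamma_k=0,\frac13,\frac37,\frac7{15},\dots$. The lower bound allows exponentially many bits to be trained with full knowledge of the teacher.
2. We find the corresponding optimum for applying a fixed continuous function of polynomial growth to the rescaled amplitudes. Any fixed fidelity below one can be reached with an exponent smaller than $1/2$.
3. We transfer the first result to the randomly quenched XXZ chain, under the conditions in Section VII.

The exponents $\gamma_k$ come from multicollision search [10–12]. Our algorithm adapts the nested lists used there, but keeps them coherent and then erases them. Our lower bound adapts the progress measures of Liu and Zhandry [11,13], with polynomial degree replacing collision multiplicity. Kretschmer [14] used collision search to improve the cross-entropy score of a random state with $O(N^{1/3})$ calls; see [15] for recent tight bounds on sampling scores. We also borrow his reduction to a canonical preparation unitary [14] and his use of Haar concentration [16].

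Section II states the main result. Sections III–V prove it. Section VI treats amplitude transformations, and Section VII treats the XXZ chain.

## II. Hidden Born machines

### II.1 Teacher and student

Let $\mathcal Z$ be a set of visible strings, and give each $z\in\mathcal Z$ a hidden space $\mathbb C^{D_z}$ with $1\le D_z\le D_{\max}$. The *teacher* is a unitary $U$ on $\bigoplus_z|z\rangle\otimes\mathbb C^{D_z}$, a space of dimension $N=\sum_zD_z$. From a fixed basis state it prepares

$$U|0\rangle=\psi=\sum_z|z\rangle\otimes\psi_z,\qquad p(z)=\|\psi_z\|^2 .$$

The main example is the *uniform case* $D_z\equiv D$, with $\log_2D$ hidden qubits. Unequal dimensions are needed only in Section VII.

A *student with $T\ge1$ calls* starts in a basis state of any finite collection of registers. It applies arbitrary unitaries independent of $U$, interleaved with $T$ controlled applications of $U$, $U^\dagger$, $\bar U$ or $U^\top$. All four have the same gate count when $U$ is a circuit; see [17] for the case for allowing them. Write the output as

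$$\Psi=\sum_z|z\rangle\otimes\Psi_z,\qquad q(z)=\|\Psi_z\|^2 .$$

As in [1], we compare distributions by the classical fidelity $F=\big(\sum_z\sqrt{p(z)q(z)}\big)^2$.

The student is allowed a hidden space of dimension $d$. If $\lambda_1\ge\lambda_2\ge\cdots$ are the eigenvalues of its visible density matrix, define its *leakage* by

$$\delta=\sum_{j>d}\lambda_j .$$

A student with $\log_2d$ hidden qubits and a disentangled workspace has $\delta=0$.

Unless stated otherwise, $d$, $D_{\max}$ and $k$ are fixed, constants may depend on them, and $N\to\infty$. "With high probability" means with probability tending to one.

### II.2 The hidden advantage

Let $\xi\in\mathbb C^D$ have independent standard complex Gaussian entries, so that $\mathbb E\|\xi\|^2=D$. Let $\mathcal P_k$ be the complex polynomials of total degree at most $k$ in these entries and their conjugates. Define

$$F_k(d,D)=\max_{0\ne P\in\mathcal P_k\otimes\mathbb C^d}\frac{\big(\mathbb E\,\|\xi\|\,\|P(\xi)\|\big)^2}{D\,\mathbb E\|P(\xi)\|^2},\qquad \bar F_k=\frac1N\sum_zD_zF_k(d,D_z). \tag{1}$$

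Optimizing the scale of $P$ gives the equivalent formula

$$D\big(1-F_k(d,D)\big)=\min_P\mathbb E\big(\|P(\xi)\|-\|\xi\|\big)^2. \tag{2}$$

The critical exponents are

$$\gamma_k=\frac{2^{k-1}-1}{2^k-1}=\frac12-\frac1{2(2^k-1)} .$$

**Proposition 1.** *Let $U$ be Haar-random and $k\ge1$.*

*(a) Some student with $O(N^{\gamma_k})$ calls has, with high probability, $F=\bar F_k+o(1)$ and $\delta=o(1)$. Apart from the visible register and a $d$-dimensional hidden register, it returns everything to $|0\rangle$ up to error $o(1)$.*

*(b) Let $T=o(N^{\gamma_{k+1}})$. Fix a family $\mathcal C$ of students with at most $T$ calls each and $\log|\mathcal C|=o(N/T^2)$. With high probability, every member of $\mathcal C$ satisfies*

$$\sqrt F\le\sqrt{\bar F_k}+\sqrt{(d+1)\delta}+o(1).$$

The member of $\mathcal C$ may be selected after $U$ is known. Part (b) therefore bounds the expressive power of the family, however it is trained.

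**Proposition 2.** *Let $d<D$, and write $F_k=F_k(d,D)$ and $w_0=\Gamma(D+\frac12)^2/(D\,\Gamma(D)^2)$.*

*(a) Every $F_k$ is less than one, and $1-F_k=\Theta(k^{-D-1})$ as $k\to\infty$.*

*(b) If $2d\le D$, then*

$$F_1\le\frac{1+w_0}2<w_0\Big(1+\frac1{4D}\Big)\le F_2 .$$

For one hidden qubit against none, $w_0=9\pi/32$. Hence $F_1<0.942$ and $F_2\ge81\pi/256>0.994$.

Say that a student *reaches* $f$ if $F\ge f$ and $\delta=o(1)$ with high probability. The two propositions immediately give the following.

**Corollary 1.** *Consider a Haar-random teacher in the uniform case, with $d<D$. If $k\ge2$ and $F_{k-1}<f<F_k$, then $O(N^{\gamma_k})$ calls reach $f$ and $o(N^{\gamma_k})$ calls do not. Infinitely many of these intervals are nonempty. As $\varepsilon\to0$, the infimum of the exponents that reach $1-\varepsilon$ is*

$$\frac12-\exp\!\big(-\Theta(\varepsilon^{-1/(D+1)})\big).$$

## III. Multiplying amplitudes by collisions

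Postselecting two states on equal labels multiplies their amplitudes, but succeeds with probability of order $1/N$. We instead match one state against many copies of the other. Only one copy is consumed, and the rest can be used again.

**Proposition 3.** *Let $a=\sum_z|z\rangle\otimes a_z$ and $b=\sum_z|z\rangle\otimes b_z$ be unit vectors. Put*

$$\mu=N\sum_z\|a_z\|^2\|b_z\|^2,\qquad c=\sqrt{N/\mu}\,\sum_z|z\rangle\otimes a_z\otimes b_z .$$

*Suppose that, for a constant $\Lambda$ and a known $\mu_0\in[1/\Lambda,\Lambda]$,*

$$N^2\sum_z\|a_z\|^6\le\Lambda,\qquad N^2\sum_z\|b_z\|^6\le\Lambda,\qquad|\mu-\mu_0|\le N^{-1/4}.$$

*Let $V$ be any unitary with $V|0\rangle=b$. For large $N$ and $1\le t\le\sqrt N$, a circuit with $O(\sqrt{N/t})$ uses of $V^{\pm1}$ maps $a^{\otimes t}\otimes|0\rangle$ to within $O(t^{-1/2})$ of $c\otimes a^{\otimes(t-1)}\otimes|0\rangle$. Its other gates do not depend on $a$ or $b$.*

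*Proof.* We work coherently, controlled on the labels $z_1,\dots,z_t$ of the copies of $a$. Let $I$ contain the indices whose label occurs exactly once in this list. Set

$$b_I=\sum_{i\in I}|z_i\rangle\otimes b_{z_i},\qquad\sin\theta=\|b_I\|,\qquad\sin\theta_0=\sqrt{t\mu_0/N}.$$

Choose an integer $r\ge0$ with $|(2r+1)\theta_0-\pi/2|\le\theta_0$. Then $r=O(\sqrt{N/t})$, and $r$ does not depend on the list.

Prepare $b$ in a fresh register and apply $r$ Grover iterations, marking the labels $z_i$ with $i\in I$. By the rotation formula for amplitude amplification [18], the result is

$$\sin((2r+1)\theta)\frac{b_I}{\|b_I\|}+\cos((2r+1)\theta)\frac{b-b_I}{\|b-b_I\|}.$$

For large $N$ we have $\theta_0\le\pi/4$, so $|\theta-\theta_0|=O(|\sin\theta-\sin\theta_0|)$. The distance of this vector from $b_I/\sin\theta_0$ is therefore

$$O\Big(\theta_0+\Big|\frac{\sin\theta}{\sin\theta_0}-1\Big|\Big).$$

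This bound also holds when $\theta$ is $0$ or $\pi/2$.

The marked labels are distinct. A permutation controlled on the list can thus send $|z_i\rangle|0\rangle$ to $|0\rangle|i\rangle$ for every $i\in I$. Define

$$u=\frac1{\sin\theta_0}\sum_{i=1}^t|i\rangle\otimes b_{z_i},$$

and let $u'$ be the part with $i\notin I$. Since $\sin\theta/\sin\theta_0=\|u-u'\|$, the fresh registers are now within

$$O\big(\theta_0+\big|\|u\|^2-1\big|+\|u'\|\big)$$

of $|0\rangle\otimes u$.

Different lists are orthogonal. The total squared error is therefore the average squared error over independent labels with law $\|a_z\|^2$. Under this law $\mathbb E\|u\|^2=\mu/\mu_0$, and Hölder's inequality gives

$$\operatorname{Var}\|u\|^2\le\frac{N^2}{t\mu_0^2}\sum_z\|a_z\|^2\|b_z\|^4=O(1/t),$$

$$\mathbb E\|u'\|^2\le\frac{Nt}{\mu_0}\sum_z\|a_z\|^4\|b_z\|^2=O(t/N).$$

The total squared error is $O(t/N+N^{-1/2}+1/t)=O(1/t)$.

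Finally, controlled on $i$, swap copy $i$ with the first copy. The ideal state, with $u$ attached to every list, becomes

$$\sqrt{\mu/\mu_0}\;c\otimes a^{\otimes(t-1)}\otimes t^{-1/2}\sum_i|i\rangle .$$

Reset the last register. The prefactor is $1+O(t^{-1/2})$. ∎

From now on we represent the Haar-random state as

$$\psi=v/\|v\|,\qquad v=N^{-1/2}\sum_z|z\rangle\otimes\xi_z, \tag{3}$$

with independent standard complex Gaussian vectors $\xi_z\in\mathbb C^{D_z}$. We write $x_z=\sqrt N\psi_z=\xi_z/\|v\|$.

**Proposition 4.** *For each $D\le D_{\max}$, fix a nonzero polynomial $P_D\in\mathcal P_k\otimes\mathbb C^d$ on $\mathbb C^D$. With high probability, a fixed circuit with $O(N^{\gamma_k})$ calls prepares the normalization of $\sum_z|z\rangle\otimes P_{D_z}(x_z)\otimes|0\rangle$ up to error $o(1)$.*

*Proof.* Pad each $x_z$ with zeros to length $D_{\max}$. Let $\beta(x)=(1,x,\bar x)$, and define

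$$A_j=\frac1N\sum_z\|\beta(x_z)\|^{2j},\qquad a^{(j)}=(NA_j)^{-1/2}\sum_z|z\rangle\otimes\beta(x_z)^{\otimes j}.$$

The state $b=a^{(1)}$ is a direct sum, with known weights, of the uniform state, $\psi$ and $\bar\psi$. Two controlled calls prepare it exactly.

By Eqn.(3) and Chebyshev's inequality, with high probability each $A_j$ with $j\le3k$ is within $O(N^{-1/3})$ of a known number bounded away from zero and infinity. Proposition 3 then applies to $a^{(j)}$ and $b$, with $\mu=A_{j+1}/(A_jA_1)$ and $c=a^{(j+1)}$.

Set

$$t_j=\lceil N^{e_j}\rceil,\qquad e_j=\frac{2^{k-j}-1}{2^k-1},\qquad 1\le j\le k .$$

These satisfy $e_1=\gamma_k$, $e_k=0$ and $e_{j+1}-e_j/2=\gamma_k-1/2$.

Prepare $t_1$ copies of $b$. For $j=1,\dots,k-1$, apply Proposition 3 repeatedly to turn $t_{j+1}$ of the copies of $a^{(j)}$ into copies of $a^{(j+1)}$. At least $t_j/2$ copies remain throughout. The cost and the error of stage $j$ are, respectively,

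$$O\big(t_{j+1}\sqrt{N/t_j}\big)=O(N^{\gamma_k}),\qquad O\big(t_{j+1}/\sqrt{t_j}\big)=O(N^{\gamma_k-1/2}).$$

Errors add because every step is unitary.

We obtain one copy of $a^{(k)}$ and $t_j-t_{j+1}$ leftover copies of each $a^{(j)}$ with $j<k$. The same construction with every $t_j$ replaced by $t_j-1$ prepares just these leftovers. Its inverse erases them, leaving $a^{(k)}\otimes|0\rangle$ up to error $o(1)$.

Each $P_D(x)$ is a linear function of $\beta(x)^{\otimes k}$. Scale these linear maps by a common factor so that they are contractions. Dilate them to a unitary controlled on $z$, with success indicated by a zero workspace. The success amplitude is $s_0+o(1)$, where $s_0$ is known and bounded below. Decrease the common factor so that $s_0=\sin(\pi/(4r+2))$ for a bounded integer $r$. Then $r$ rounds of amplitude amplification finish the construction. ∎

*Proof of Proposition 1(a).* Take $P_D$ to minimize Eqn.(2). Optimality of its scale gives

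$$\mathbb E\|P_D\|^2=\mathbb E\|\xi\|\|P_D\|=DF_k(d,D).$$

By the law of large numbers, the state of Proposition 4 has $\sqrt F=\bar F_k/\sqrt{\bar F_k}+o(1)$. ∎

## IV. Limits on every student

### IV.1 Reduction to Gaussian disorder

Let $X_v=|v\rangle\langle0|-|0\rangle\langle v|$ and $U_v=\exp(\frac\pi2X_v)$. Then $\|U_v-U_{v'}\|\le\pi\|v-v'\|$. If $v'$ is a unit vector orthogonal to $|0\rangle$, then $U_{v'}|0\rangle=v'$. Taking $v'$ along the component of $v$ orthogonal to $|0\rangle$ shows that

$$\mathbb E\|U_v|0\rangle-\psi\|=O(N^{-1/2}).$$

There is a unitary $R_v$ taking $U_v|0\rangle$ to $\psi$ with $\|R_v-1\|=\|U_v|0\rangle-\psi\|$. Use an $SU(2)$ rotation on their span, or a phase if they are parallel. If $W$ is an independent Haar element of the stabilizer of $|0\rangle$, then $U=R_vU_vW$ is Haar-random.

Dropping $R_v$ from every call changes the output by $O(T/\sqrt N)$ in expectation. We condition on $W$ and absorb it into the student's gates. All calls are now controlled applications of $U_v^{\pm1}$ or $U_{\bar v}^{\pm1}$.

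Let a superscript $(z)$ denote evaluation with $\xi_z$ set to zero. In this model,

$$\|\Psi-\Psi^{(z)}\|\le\pi T\|\xi_z\|/\sqrt N. \tag{4}$$

### IV.2 Growth of the polynomial degree

Regard $\Psi$ as a vector-valued function in Gaussian $L^2$, whose norm we write as $\|\cdot\|_2$. Let $G_{z,j}$ be the orthogonal projection onto functions that lie in $\mathcal P_j$ as functions of $\xi_z$. Their dependence on the other variables is unrestricted. Put $G_{z,-1}=0$ and

$$m_j=\sum_{z\in\mathcal Z}\|(1-G_{z,j})\Psi\|_2^2 .$$

**Proposition 5.** *Throughout any circuit with $T$ calls in the Gaussian model, and for each $j\ge0$,*

$$m_j\le C_j\big(T/N^{\gamma_{j+1}}\big)^{2-2^{-j}},$$

*where $C_j$ depends only on $j$ and $D_{\max}$.*

*Proof.* Initially $m_j=0$. Gates independent of $\xi$ leave it unchanged. Each call is evolution for unit time under $\dot\Psi=Y\Psi$, where

$$Y=\pm\frac\pi{2\sqrt N}\sum_z(B_z-B_z^\dagger),\qquad B_z=C\otimes\big(|z\rangle\otimes\xi_z\big)\langle0| .$$

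Here $C$ is the control projection, and $\bar\xi_z$ may replace $\xi_z$. Since $\|Y\|$ has all moments, we may differentiate under the expectation.

Let $\Pi_z$ project the called register onto label $z$. It commutes with $G_{z,j}$. We have $B_z=\Pi_zB_z$ and $\sum_z\|\Pi_z\Psi\|_2^2\le1$.

The operator $Y$ is anti-Hermitian, and its terms with labels other than $z$ preserve the range of $G_{z,j}$. Hence

$$\dot m_j=\pm\frac\pi{\sqrt N}\operatorname{Re}\sum_z\big\langle(B_z-B_z^\dagger)G_{z,j}\Psi,\,(1-G_{z,j})\Psi\big\rangle .$$

Multiplication by $\|\xi_z\|$ has a finite norm, at most some $\kappa_j$, on the finite-dimensional space $\mathcal P_j$. Also, $B_z$ raises the degree by at most one, so $B_zG_{z,j-1}\Psi$ contributes nothing. Using $B_z=\Pi_zB_z$, the $B_z$ term is bounded in absolute value by

$$\kappa_j\|(G_{z,j}-G_{z,j-1})\Psi\|_2\,\|\Pi_z\Psi\|_2 .$$

Using $B_z^\dagger=B_z^\dagger\Pi_z$, the other term is bounded by

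$$\kappa_j\|\Pi_z\Psi\|_2\,\|(1-G_{z,j})\Psi\|_2 .$$

Both are at most $\kappa_j\|\Pi_z\Psi\|_2\|(1-G_{z,j-1})\Psi\|_2$. Cauchy–Schwarz now gives

$$|\dot m_j|\le2\pi\kappa_j\sqrt{m_{j-1}/N}.$$

Starting from $m_{-1}\le N$, induction yields $m_j\le C_jT^{2-2^{-j}}N^{-(1-2^{-j})}$, as claimed. ∎

### IV.3 Proof of Proposition 1(b)

Define the score $s=\sqrt F-\sqrt{(d+1)\delta}$. The number $\sqrt\delta$ is the distance from $\Psi$ to the vectors of Schmidt rank at most $d$. Thus $s$ is $O(1)$-Lipschitz in $\psi$ and $\Psi$. By Section IV.1, we may estimate its mean in the Gaussian model.

The student's hidden subspace may depend on the teacher, so we first select it in a stable way. Let $\rho=\sum_z|\Psi_z\rangle\langle\Psi_z|$, whose nonzero eigenvalues are those of the visible state. For $\tau>0$, put

$$K=g(\rho-\lambda_{d+1}),\qquad g(y)=\min\{1,\max\{y,0\}/\tau\}.$$

This is a contraction of rank at most $d$, and

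$$\|(1-K)\Psi\|^2\le\delta+d(\lambda_{d+1}+\tau)\le(d+1)\delta+d\tau .$$

Consequently,

$$s\le N^{-1/2}\sum_z\|\xi_z\|\,\|K\Psi_z\|+\sqrt{d\tau}+\|\psi-v\|. \tag{5}$$

A Lipschitz function of Hermitian matrices has the same Lipschitz constant in Hilbert–Schmidt norm. Combining this with Weyl's inequality for $\lambda_{d+1}$ gives

$$\|K-K^{(z)}\|\le4\|\Psi-\Psi^{(z)}\|/\tau .$$

By Eqn.(4) and Cauchy–Schwarz, replacing $K$ by $K^{(z)}$ in term $z$ of Eqn.(5) changes the mean of the sum by $O(T/(\tau\sqrt N))$. Replacing $\Psi_z$ by $G_{z,k}\Psi_z$ changes it by at most $\sqrt{m_k}$.

Conditional on the other variables, $K^{(z)}G_{z,k}\Psi_z$ is a polynomial of degree at most $k$ in $\xi_z$. It takes values in a fixed space of dimension at most $d$. Eqn.(1) and Jensen's inequality give

$$\mathbb E\,\|\xi_z\|\,\|K^{(z)}G_{z,k}\Psi_z\|\le\sqrt{D_zF_k(d,D_z)}\,\|\Psi_z\|_2 .$$

Summing and applying Cauchy–Schwarz once more,

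$$\mathbb E s\le\sqrt{\bar F_k}+\sqrt{m_k}+\sqrt{d\tau}+O\Big(\frac T{\tau\sqrt N}+\frac1{\sqrt N}\Big).$$

Take $\tau=(T/\sqrt N)^{1/2}$. Proposition 5 then gives $\mathbb Es\le\sqrt{\bar F_k}+o(1)$, uniformly over students.

Return to the Haar model, where $s$ is $O(T)$-Lipschitz in $U$ for the Hilbert–Schmidt norm. An $\ell$-Lipschitz function on $U(N)$ exceeds its mean by $\varepsilon$ with probability at most $\exp(-(N-2)\varepsilon^2/(24\ell^2))$ [19, Theorem 5.17]. A union bound over $\mathcal C$ completes the proof. ∎

## V. Heights of the steps

We now prove Proposition 2. The obstruction to fidelity one is local. Suppose that a map $g:\mathbb R^{2D}\to\mathbb R^{2d}$ is differentiable at zero and satisfies

$$\|g(x)\|=(1+o(1))\|x\|\quad\text{as }x\to0. \tag{6}$$

Then its derivative at zero is an isometry, which is impossible for $d<D$. In particular, the minimum in Eqn.(2) is positive, so $F_k<1$.

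### V.1 Radial polynomials

The variable $u=\|\xi\|^2$ has the Gamma distribution of shape $D$. Its orthogonal polynomials are the Laguerre polynomials $L_j=L_j^{(D-1)}$. Writing $(a)_j$ for the rising factorial, Rodrigues' formula gives

$$\mathbb EL_j(u)^2=\frac{(D)_j}{j!},\qquad\mathbb E\sqrt u\,L_j(u)=\frac{\Gamma(D+\frac12)}{\Gamma(D)}\frac{(-\frac12)_j}{j!}.$$

The squared coefficients of the unit vector $\|\xi\|/\sqrt D$ in the normalized basis are therefore

$$w_j=w_0\frac{\big((-\frac12)_j\big)^2}{j!\,(D)_j}. \tag{7}$$

They sum to one and are of order $j^{-D-2}$. Using a truncated expansion as $P$ shows that

$$F_k\ge\sum_{j\le k/2}w_j=1-O(k^{-D-1}).$$

In particular, $F_2\ge w_0(1+1/(4D))$.

For part (b), an affine $P$ depends on at most $2d\le D$ real coordinates after a rotation. Condition the centered variable $\|\xi\|-\mathbb E\|\xi\|$ on the first $D$ real coordinates, and separately on the last $D$. These are projections onto orthogonal subspaces, and they have equal norms. Each has squared norm at most $D(1-w_0)/2$. Cauchy–Schwarz gives $F_1\le w_0+(1-w_0)/2$.

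The strict inequality in part (b) is equivalent to $w_0>D/(D+\frac12)$. This follows from $(\mathbb Eu)^2<\mathbb Eu^{1/2}\,\mathbb Eu^{3/2}$.

### V.2 Free phases do not improve the rate

Suppose that, along a sequence $k\to\infty$, polynomials $P_k\in\mathcal P_k\otimes\mathbb C^d$ satisfy

$$k^{D+1}\,\mathbb E\big(\|P_k(\xi)\|-\|\xi\|\big)^2\to0 .$$

For $f_k(x)=\sqrt k\,P_k(x/\sqrt k)$, this says that

$$\int_{\mathbb R^{2D}}\big(\|f_k(x)\|-\|x\|\big)^2e^{-\|x\|^2/k}\,dx\to0. \tag{8}$$

Let $\phi$ be the characteristic function of a smooth even probability density supported in the ball of radius $1/10$. It is a real Schwartz function with $\phi(0)=1$. Its Taylor polynomial $\phi_k$ of degree $k-1$ obeys

$$|\phi(x)-\phi_k(x)|\le\frac{(\|x\|/10)^k}{k!}\le2^{-k}e^{\|x\|^2/(4k)}. \tag{9}$$

Put $g_k=\phi_kf_k$, a polynomial of degree at most $2k$. By Eqns.(8) and (9), $\|g_k(x)\|-|\phi(x)|\|x\|$ tends to zero in $L^2(e^{-2\|x\|^2/k}dx)$. Hence $g_k$ is bounded in this norm.

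The weight is Gaussian with variance $k/4$ in each coordinate. Expanding in Hermite polynomials shows that a partial derivative increases the norm of a polynomial of degree at most $2k$ by at most $\sqrt8$. Every fixed Sobolev norm of $g_k$ on the unit ball is thus bounded.

By compact Sobolev embedding, a subsequence converges in $C^1$ to a map $g$ with $\|g(x)\|=|\phi(x)|\|x\|$. This map satisfies Eqn.(6), a contradiction. Therefore $1-F_k=\Omega(k^{-D-1})$. ∎

## VI. Nonlinear transformations of amplitudes

### VI.1 Prescribed phases

Consider the uniform case, with any fixed $D$ and $d$. Let $\sigma:\mathbb C^D\to\mathbb C^d$ be continuous, with polynomial growth and $\mathbb E\|\sigma(\xi)\|^2=1$. The target state $|\sigma\rangle$ is the normalization of $\sum_z|z\rangle\otimes\sigma(x_z)$. Let $\sigma_k$ be the Gaussian $L^2$ projection of $\sigma$ onto $\mathcal P_k\otimes\mathbb C^d$.

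**Proposition 6.** *For Haar-random $U$, some circuit with $O(N^{\gamma_k})$ calls has an output state $\rho_{\rm out}$ with*

$$\langle\sigma|\rho_{\rm out}|\sigma\rangle\ge\mathbb E\|\sigma_k\|^2-o(1)$$

*with high probability. Any circuit with $o(N^{\gamma_{k+1}})$ calls has overlap at most $\mathbb E\|\sigma_k\|^2+o(1)$ with high probability, even if it discards an arbitrary workspace.*

*Proof.* Continuity, polynomial growth and the law of large numbers allow us to replace $x_z$ by $\xi_z$ and to use $|\mathcal Z|^{-1/2}$ as the normalization. The first claim follows from Proposition 4 with $P=\sigma_k$, and is trivial if $\sigma_k=0$.

For the second, pass to the Gaussian model. Put $\sigma^\perp=\sigma-\sigma_k$ and define the workspace vector

$$J=|\mathcal Z|^{-1/2}\sum_z\sigma^\perp(\xi_z)^\dagger\Psi_z .$$

The square root of the overlap is at most $\|\sigma_k\|_2+\|J\|+o(1)$. Moreover,

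$$\mathbb E\|J\|^2=|\mathcal Z|^{-1/2}\sum_z\mathbb E\big\langle\sigma^\perp(\xi_z)\otimes J,\Psi_z\big\rangle .$$

By Eqn.(4) and polynomial growth, $J-J^{(z)}$ has $L^4$ norm $O(T/\sqrt N)$. Replacing $J$ by $J^{(z)}$ in term $z$ therefore costs $O(T/\sqrt N)$ in total.

The function $\sigma^\perp(\xi_z)\otimes J^{(z)}$ has bounded $L^2$ norm and is orthogonal to the range of $G_{z,k}$. The remaining sum is thus $O(\sqrt{m_k})$. Proposition 5 gives $\mathbb E\|J\|^2\to0$. ∎

**Corollary 2.** *Let $U$ be Haar-random.*

*(a) For $D=1$, preparing the normalization of $\sum_z\psi_z^k|z\rangle$ with any fixed overlap in $(0,1)$, with high probability, takes $\Theta(N^{\gamma_k})$ calls.*

*(b) For fixed $D$ and $\gamma_k<\gamma<\gamma_{k+1}$, the best limiting overlap with $\sum_z\sqrt{p(z)}|z\rangle$ using $N^\gamma$ calls is $\sum_{j\le k/2}w_j$, with $w_j$ as in Eqn.(7).*

*Proof.* The monomial $x^k$ is orthogonal to $\mathcal P_{k-1}$. The projection of $\|x\|$ onto $\mathcal P_k$ is radial, so it is the truncated Laguerre expansion. ∎

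For one hidden qubit, the overlap in (b) starts at $9\pi/32$. It rises to $81\pi/256$ at exponent $1/3$ and to $651\pi/2048$ at exponent $7/15$.

### VI.2 The role of conjugate calls

**Proposition 7.** *If only controlled $U$ and $U^\dagger$ are available, Propositions 1 and 6 hold with $\mathcal P_k$ restricted to holomorphic polynomials. For $d<D$, the resulting constants satisfy $\sup_kF_k(d,D)<1$.*

*Proof.* In Proposition 4, use $\beta(x)=(1,x)$. In Proposition 5, each $B_z$ is now linear in $\xi_z$ alone. It therefore maps holomorphic polynomials of degree $j-1$ to holomorphic polynomials of degree $j$, and the proofs are otherwise unchanged.

If the supremum were one, there would be holomorphic polynomials with $\|P_k(\xi)\|\to\|\xi\|$ in $L^2$. They are locally bounded by the mean-value inequality. Montel's theorem then gives a holomorphic limit satisfying Eqn.(6), which is impossible. ∎

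Thus, for a Haar-random teacher and a fixed fidelity close enough to one, conjugate calls are necessary for any exponent below $1/2$.

## VII. The quenched XXZ chain

The machine in [1] evolves under

$$\mathcal H(\mathbf h)=\sum_{i=1}^{L-1}\Big[J_{xy}(S_i^xS_{i+1}^x+S_i^yS_{i+1}^y)+J_{zz}S_i^zS_{i+1}^z\Big]+\sum_{i=1}^Lh_iS_i^z .$$

Let $J_{xy}J_{zz}\ne0$, let $L$ be even, and hide a fixed number $L_h$ of spins. Start from a basis state of zero magnetization. Each of $M$ independent quenches draws its fields independently and uniformly from $[-h_d,h_d]$, where $h_d>0$. Unlike the training algorithm of [1], it also draws its duration uniformly from a fixed interval of positive length. The student may call the resulting unitary on the whole chain, in all four forms.

**Proposition 8.** *There is $M_0(L)$, depending also on the chain parameters, such that Proposition 1 holds for this teacher as $L\to\infty$ with $M\ge M_0(L)$. Here $N=\binom L{L/2}$ and*

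$$\bar F_k\longrightarrow2^{-L_h}\sum_{j=0}^{L_h}\binom{L_h}j\,F_k\Big(d,\binom{L_h}j\Big).$$

*Proof.* Let $\mathcal G$ be the closed group generated by the quenches. Ratios of quenches with equal fields generate all the groups $e^{-it\mathcal H(\mathbf h)}$. The quench distribution is therefore supported in no coset of a proper closed subgroup of $\mathcal G$. By the Kawada–Itô theorem [20], this condition implies that its convolution powers converge weakly to Haar measure on $\mathcal G$.

Write $Z_i=2S_i^z$ and $E_i=S_i^+S_{i+1}^-$. The complexified Lie algebra $\mathfrak g$ contains every $Z_i$ and $\mathcal H(0)$. Decomposing $\mathcal H(0)$ into joint eigenvectors of the maps $[Z_i,\cdot\,]$ shows that $\mathfrak g$ contains every $E_i$, every $E_i^\dagger$, and $\sum_iZ_iZ_{i+1}$. Next,

$$\Big[\sum_iZ_iZ_{i+1},E_1\Big]=-2Z_3E_1,\qquad[Z_3E_1,E_1^\dagger]=\tfrac12(Z_1-Z_2)Z_3 .$$

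Conjugation by $\exp(\frac\pi2(E_i-E_i^\dagger))\in\mathcal G$ exchanges $Z_i$ and $Z_{i+1}$. Hence $\mathfrak g$ contains $(Z_i-Z_j)Z_l$ for all distinct $i,j,l$.

Repeated commutators with $(Z_i-Z_{i+1})Z_l$ multiply $E_i$ by any product of $Z$'s away from its bond. These products and their adjoints span the matrix units between configurations that differ by one adjacent exchange. Such exchanges connect the zero-magnetization sector, so $\mathcal G\supseteq SU(N)\oplus1$.

A Haar element of $\mathcal G$ can thus be written as $(V\oplus1)U'$, with $V$ Haar on $SU(N)$ and independent of $U'$. If $\varphi$ is independent and uniform on $[0,2\pi]$, then $e^{i\varphi/N}V$ is Haar on $U(N)$. By weak convergence, for large $M$ we can therefore couple the teacher to a block-diagonal unitary whose zero-magnetization block is Haar and independent of the other blocks. The two are within $O(1/N)$ in operator norm with probability at least $1-1/N$.

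This replacement changes every output by $O(T/N)$. For the lower bound, condition on the other blocks and absorb them into the gates. The upper bound uses only the relation $U|0\rangle=\psi$.

Finally, a visible string with $L/2-j$ up spins has $D_z=\binom{L_h}j$. The fraction of the sector belonging to these strings tends to $2^{-L_h}\binom{L_h}j$. ∎

For two hidden spins and a student with none, the plateaus are $\frac12+\frac12F_k(1,2)$. In general, the limiting plateaus lie below one exactly when $\binom{L_h}{\lfloor L_h/2\rfloor}>d$.

## VIII. Conclusion and outlook

For a Haar-random teacher, the containment proved in [1] becomes a strict gap at every query exponent below $1/2$. Proposition 1 gives the exact size of that gap between consecutive critical exponents, so in this model the advantage cannot be strengthened further.

We count calls rather than gates, and the optimal students use a large workspace. Proposition 8 gives no bound on $M_0(L)$. It remains open how the exponents change when the workspace is limited, and whether the staircase already appears after polynomially many quenches.
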